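# Near-Optimal Mistake Bound Learning is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give evidence that no polynomial-time Mistake Bound learner comes within a factor smaller than 2 of the optimal number of mistakes.

Frances and Litman [FL98] showed that an exactly optimal learner, used as a subroutine, computes Littlestone's dimension $K$ and decides the VC-dimension problem in polynomial time. We prove that a learner making at most $\alpha K$ mistakes does both, for every $\alpha<3/2$. Such learning is therefore polynomially equivalent to optimal learning.

Next, for every $\alpha<2$, we reduce the VC-dimension problem to such a learner in deterministic time $n^{(\log\log n)^{O(1)}}$. The constant 2 is the limit of deterministic reductions, unless the complement of that problem has a nondeterministic algorithm of comparable running time. Non-uniform reductions reach every constant $\alpha$.

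## 1 Introduction

An on-line learner predicts the values of an unknown function, one point at a time, and is corrected after each error. In Littlestone's Mistake Bound (MB) model [Lit88] the function belongs to a known class $C$. The best possible worst-case number of errors is the K-dimension $K(C)$, now usually called the Littlestone dimension. Throughout, $C$ is given as a binary matrix of size $n$. Call a learner *$\alpha$-optimal* if it makes at most $\alpha K(C)$ mistakes on every class $C$.

Frances and Litman [FL98] proved that a polynomial-time 1-optimal learner would put the VC-dimension problem in P. That problem is complete for LOGNP [PY96]. Their argument extracts information from a single prediction, so it fails once the learner can afford an extra mistake.

Later work showed that the *number* $K(C)$ is hard to approximate. Manurangsi and Rubinstein [MR17] did so for a constant factor, under the randomized Exponential Time Hypothesis. Manurangsi [Man23] reached every factor $o(\log n)$, under a gap version of that hypothesis or a planted clique hypothesis. These results do not apply to learners, and both papers leave the existence of an efficient near-optimal learner open. On the positive side, there are polynomial-time learners with $2^{O(K)}$ mistakes [AAD+23, KS24].

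Our main contribution is that the theorem of Frances and Litman holds for every $\alpha<3/2$, with the same conclusion and no further assumption (Theorems 1 and 2). We first reduce the exact computation of $K$ to its approximation within any factor below 2. We then show how a near-optimal learner resolves such gap problems.

The second part of the paper treats every $\alpha<2$, at the price of a slightly superpolynomial reduction (Theorem 3). It follows that these learners need time $n^{(\log n)^{1-o(1)}}$, nearly as much as the optimal one, under the Satisfiability Hypothesis of Stearns and Hunt [SH90] (Theorem 4). We do not use the Exponential Time Hypothesis, which was recently refuted; see [MIT26].

The last part explains the constant 2. A problem that reduces deterministically to 2-optimal learning has short certificates for both answers (Theorem 5). Non-uniform reductions escape this barrier (Theorem 6). We leave open whether a polynomial-time reduction exists for $3/2\le\alpha<2$.

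## 2 Near-Optimal Learning and the K-Dimension

Logarithms are binary and $[M]=\{1,\dots,M\}$. The empty word is $\lambda$, and $u\preceq v$ means that $u$ is a prefix of $v$. A *class* over a finite set $X$ of *points* is a set of *vectors* $c:X\to\{0,1\}$.

### 2.1 The Learning Model

**Definition 1:** A *$k$-decision tree of $C$* is a map $T:\{0,1\}^{<k}\to X$ such that every $y\in\{0,1\}^k$ has a vector $c\in C$ with $c(T(u))=\delta$ whenever $u\delta\preceq y$. The largest such $k$ is $K(C)$. The *K-Dimension Problem* asks, given $C$ and $k$, whether $K(C)\ge k$. The *VC-Dimension Problem* asks whether $C$ realizes all $2^k$ patterns on some $k$ points.

In both problems we may assume $1\le k\le\log|C|$.

Learning algorithms are deterministic. When one is used as a subroutine, it receives a class, a sequence of examples consistent with the class, and a point. It returns its prediction in one time unit.

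**Lemma 1:** (Littlestone [Lit88]) Every learner can be forced to make $K(C)$ mistakes on $C$, by following a decision tree and contradicting each prediction. The Standard Optimal Algorithm (SOA) makes at most $K(C)$ mistakes. It runs in polynomial time, given a subroutine for $K$.

We therefore bound $K$ from above by exhibiting learners, without regard to their running time.

### 2.2 Gaps are Reducible to Near-Optimal Learning

Consider a tree of instances, of depth $D$ and with at most $B$ children per vertex. Assume that all leaves have depth $D$, and that an inner instance is positive iff one of its children is. We search this tree by pruning, as in the study of membership comparable sets [BKS95, Ogi95].

**Lemma 2:** Suppose that each instance is assigned a nonempty class $G$, with $m\le K(G)\le U$ for positive instances and $K(G)\le U-h$ for negative ones. Suppose also that
$$\alpha(U+1)<m+h.$$
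Then, given an $\alpha$-optimal learner as a subroutine, one can decide the root. The time is polynomial in $D$, $B$, $2^h$ and the time needed to build a class, list the children of a vertex, and decide a leaf.

**Proof:** Take $2^h$ instances, with classes $G_j$ over disjoint spaces $X_j$, $j\in\{0,1\}^h$. Add new points $z_1,\dots,z_h$. Let $J$ have one vector for each $j$ and each $c\in G_j$. This vector spells $j$ on $z_1,\dots,z_h$, equals $c$ on $X_j$, and is zero elsewhere. Run the learner on $J$, present $z_1,\dots,z_h$, and contradict every prediction. Our answers spell some $j^*$.

We claim that $j^*$ is not the only positive instance. Suppose it is. Continuing along an $m$-decision tree of $G_{j^*}$ forces a total of $h+m$ mistakes.

On the other hand, $J$ can be learned as follows. On a new point $z_i$, predict bit $i$ of $j^*$. Elsewhere predict 0 until the first mistake, which reveals $j$, and then run SOA for $G_j$. This costs at most $1+U$ mistakes if $j=j^*$, and at most $h+1+(U-h)$ otherwise. Hence $K(J)\le U+1$, contradicting $\alpha$-optimality.

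Discarding $j^*$ thus preserves the existence of a positive instance. Start with the list holding the root. Replace all members by their children, discard instances until fewer than $2^h$ remain, and repeat. Finally, decide the surviving leaves. □

### 2.3 Staged Classes

Both of our gap constructions have the following form.

**Definition 2:** Fix $M$ and $b$, and put $F=\{0,1\}^b$ and $m=Mb$. A *key* is a sequence $\rho\in F^M$ of *digits*. For each *stage* $t\in[M]$ and each prefix $v\in F^{t-1}$, a set of *messages* is given. A set of *records* is also given. Each record has a key $\rho$ and specifies, for each $t$, which messages of the prefix $\rho_{<t}$ *fit* it.

The points of stage $t$ are the triples $(v,i,x)$, where $v\in F^{t-1}$, $i\in[b]$ and $x$ is a message of $v$. The vector of a record is 1 at $(v,i,x)$ iff $v=\rho_{<t}$, the message $x$ fits, and bit $i$ of $\rho_t$ is 1. These vectors and the zero vector form a *staged class*.

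A *hit* is a presented point on which the target is 1. A hit in stage $t$ reveals $\rho_{<t}$ and a fitting message. Our learners for staged classes predict 0 until the first hit, so we may ignore the zero vector and fix a record for the target.

**Lemma 3:** Let $\sigma$ assign a message to each prefix. Suppose every key $\rho$ has a record that is fitted by all the messages $\sigma(\rho_{<t})$. Then the staged class has an $m$-decision tree.

**Proof:** Label the word consisting of a prefix $v$ and $i-1$ further bits, $i\in[b]$, with the point $(v,i,\sigma(v))$. The leaf $\rho$ is realized by the given record. □

## 3 K is Reducible to Learning Below 3/2

An *extension instance* is a triple $(C,k,\tau)$, where $\tau$ is a partial map from $\{0,1\}^{<k}$ to $X$. It is positive if $\tau$ extends to a $k$-decision tree of $C$. We convert it into a staged class in which the learner, through its mistakes, steers toward a leaf that no vector realizes.

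The steering combines multiplicative feedback coding [Hor63] with weight sharing [HW98]. It is close in spirit to interactive list decoding [BE14] and to the noise-resilient debates of Drucker [Dru11].

### 3.1 The Construction

Fix an even constant $E\ge2$, and set
$$M=E(k+1),\qquad b=E^2,\qquad \beta=1/E.$$
A *state* is a binary word of length at most $k$, or a pair in $[M]^2$. The *successors* of a word $u$ with $|u|<k$ are $u0$ and $u1$. The successors of a word of length $k$ are all the pairs. A pair has none.

**Weights.** We define weights $w_t$ on the states, depending only on $\rho_{<t}$, and write $|w_t|$ for their sum. Initially $\lambda$ has weight 1 and all other states have weight 0. A state $s$ is *heavy* at stage $t$ if $w_t(s)\ge2^{-b}|w_t|$, and *light* otherwise. At most $2^b$ states are heavy.

Assign a *code* $a_t(s)\in F$ to each light state in turn, always choosing a code that carries the least weight so far. Then each code carries at most $2\cdot2^{-b}|w_t|$. Obtain $w_{t+1}$ as follows.

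1. The weight of a light state $s$ is multiplied by $(1+\beta)^j(1-\beta)^{b-j}$, where $j$ is the number of bits on which $a_t(s)$ and $\rho_t$ agree.
2. A heavy state keeps its weight. In addition, a copy of its weight is divided equally among its successors, if it has any.

The multipliers of the $2^b$ codes sum to $2^b$. So each rule contributes at most $2|w_t|$, and
$$|w_{M+1}|\le4^M. \tag{1}$$

**Messages.** A message of stage $t$ labels the words that are heavy at that stage. A word $u$ with $|u|<k$ gets a point of $X$, which must be $\tau(u)$ if that is defined. A word of length $k$ gets a vector of $C$. Two messages *clash* if one labels $u$ with $\xi$, the other labels $y$ with $c$, and $u\delta\preceq y$ for a bit $\delta\ne c(\xi)$.

**Records.** Given a key $\rho$, call a pair *popular* if it is heavy at more than $k$ of the $M$ stages. At most $E2^b$ pairs are popular. A stage is *audited* if it occurs in a popular pair.

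A record consists of $\rho$ and one message for each audited stage, such that no two of these messages clash. At an audited stage only the recorded message fits. At any other stage every message fits.

Let $G$ be the resulting staged class. We have $m=O(\log n)$, while the number of labels in a message and the number of audited stages are bounded by constants. Hence $G$ can be built in polynomial time.

### 3.2 The Dimension of the Class

**Lemma 4:** If the instance is positive, then $m\le K(G)\le m+2M$.

**Proof:** Take a decision tree extending $\tau$, and a realizing vector for each leaf. Messages that use these labels never clash, so Lemma 3 gives $K(G)\ge m$.

For the upper bound, call a presented point $(v,i,x)$ *open* if the earlier hits with prefix $v$ include the message $x$, or include two distinct messages. In either case $v$ is the correct prefix and $x$ fits. So the value of an open point of stage $t$ is bit $i$ of $\rho_t$.

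Predict 0 on points that are not open. This costs at most two mistakes per stage. On an open point, predict the relevant bit if it is known from an earlier open point or from a hit in a later stage. Call the remaining predictions *guesses*. There is at most one guess for each bit of the key, so any way of guessing gives at most $m+2M$ mistakes. □

**Lemma 5:** If the instance is negative, then $K(G)\le(1/2+6/E)m$.

**Proof:** We use the learner of Lemma 4 and specify its guesses. Call a stage *announced* if, at some moment, it is the largest stage that has had a hit. For such a stage $t$, let $x_t$ be the message of its first hit. Guesses occur only in the most recently announced stage.

Suppose the proper prefixes of a word $u$ are labeled by points. Call $u$ *lost* if the subtree rooted at $u$ cannot be labeled, in accordance with $\tau$, so that all its leaves are realized. The root is lost. If $u$ is lost and $|u|<k$, then for every permitted label of $u$ some child is lost.

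Define states $s_1=\lambda,s_2,\dots,s_{M+1}$. Put $s_{t+1}=s_t$, unless stage $t$ is announced and $s_t$ is a word that is heavy at stage $t$. In that case $x_t$ labels $s_t$, and we move as follows.

*Case 1*, $|s_t|<k$: Adopt this label and move to the first lost child.

*Case 2*, $|s_t|=k$: Since $s_t$ is lost, the vector labeling it contradicts a point adopted at some earlier stage $t'$. Move to the pair $(t',t)$, for the least such $t'$.

In Case 2 the messages $x_{t'}$ and $x_t$ clash, yet both fit the target record. Hence the pair $(t',t)$ is not popular.

When the learner guesses in stage $t$, it knows $\rho_{<t}$ and all announced stages before $t$. It therefore knows $s_t$. If $s_t$ is heavy, it guesses 0. If $s_t$ is light, it guesses the *complement* of the corresponding bit of $a_t(s_t)$.

Among the announced stages with $s_t$ heavy, at most $k+1$ have a word as $s_t$, since each of them causes a move. At most $k$ have a pair, since that pair is not popular. These stages account for at most $2(k+1)b=2m/E$ guesses.

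Let $R$ be the set of all stages at which $s_t$ is light. For $t\in R$, let $j_t$ be the number of bits on which $a_t(s_t)$ and $\rho_t$ agree. At most $j_t$ guesses in stage $t$ are wrong. Following the weight along $s_1,s_2,\dots$ and using (1), we get
$$4^M\ge w_{M+1}(s_{M+1})\ge 2^{-k}M^{-2}\prod_{t\in R}(1+\beta)^{j_t}(1-\beta)^{b-j_t}.$$
Since $\ln(1\pm\beta)\ge\pm\beta-\beta^2$ and $\ln(4^M2^kM^2)\le4M$,
$$\beta\sum_{t\in R}(2j_t-b)\le\beta^2m+4M.$$
Thus $\sum_{t\in R}j_t\le m/2+5m/(2E)$. Adding $2m/E$ for the heavy stages and $2M\le m/E$ for the points that are not open gives the bound. □

In particular, approximating $K$ within any constant factor below 2 is as hard as computing it exactly. Lemmas 2, 4 and 5 yield:

**Theorem 1:** Let $\alpha<3/2$. The K-Dimension Problem can be decided in deterministic polynomial time with an $\alpha$-optimal learner as a subroutine.

**Proof:** Start with the empty map $\tau$. The children of an instance assign, in all possible ways, a point to the next word of $\{0,1\}^{<k}$. This tree has depth $2^k-1<n$, and its leaves are checked directly. Apply Lemma 2 with $h=m/2$ and $U=(1+6/E)m$, choosing $E$ so that $\alpha(1+7/E)<3/2$. □

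Frances and Litman [FL98, Theorem 4] give a polynomial-time reduction from the VC-Dimension Problem to the K-Dimension Problem. Together with Lemma 1, this gives:

**Theorem 2:** Let $1\le\alpha<3/2$. With an $\alpha$-optimal learner as a subroutine, one can both decide the VC-Dimension Problem and implement an optimal learner in deterministic polynomial time. In particular, a polynomial-time $\alpha$-optimal learner exists iff a polynomial-time optimal learner exists.

## 4 VC is Reducible to Learning Below 2

For $\alpha$ close to 2, Lemma 2 needs an arbitrarily large gap. We obtain it through an intermediate problem about polynomial equations. We verify these equations by an interactive proof that stays sound when most of its rounds are skipped.

The proof adapts the sum-check method [LFKN92, GKR08] and the row and column checks of [AHIV17], and runs along a depth-robust graph [EGS75]. Interactive proofs over corrupted channels, in a different model, were studied in [BD16].

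### 4.1 Reductions into Systems

**Definition 3:** A *system of order $q$* is an arithmetic circuit over $GF(2)$ whose variables form a $q\times q$ matrix $W$. It has layers $0,\dots,d$, where $d=3\lceil\log q\rceil$, and each layer has $2^q$ gates. Layer 0 holds the variables, the constant 1, and zeros. A *form of level $j$* is a linear combination of the gates of layer $j$. Each gate of layer $j\ge1$ is a product of two forms of level $j-1$.

A *solution* is a value of $W$ at which all gates of layer $d$ vanish. We require these gates to include $w(w+1)$ for every variable $w$. Hence a solution over any field of characteristic 2 is Boolean. The system is positive if it has a solution.

A value is carried to the next layer by multiplying it by 1, and unused gates are zero. Throughout, $q$ is assumed to be sufficiently large.

**Lemma 6:** An instance of the VC-Dimension Problem reduces, in time $2^{O(q)}$, to a system of order $q=O(\log n)$. So does a CNF formula of length $N$, with $q=O(\sqrt N)$. In both cases there is room in every layer for $q^2$ further gates.

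**Proof:** A clause is expressed by the vanishing of the product of its negated literals. This settles the case of formulas.

For the VC-Dimension Problem, put $\ell=\lceil\log n\rceil$ and $q=5\ell$. Name the points by $\ell$-bit strings, so that every string names a point. Number the vectors by distinct integers $0\le c<2^\ell$.

Following [AGHP92], a *seed* is a pair $(a,a')\in GF(2^{\ell+1})^2$. It defines the bit $s(c)=\langle a^c,a'\rangle$, the inner product of the coordinate vectors. For a nonempty $Z\subseteq C$, the polynomial $\sum_{c\in Z}a^c$ is nonzero at more than half of the values $a$. So $\sum_{c\in Z}s(c)=1$ with probability at least $1/4$. Since $2^\ell(3/4)^{3\ell}<1$, for any family of at most $2^\ell$ nonempty sets there are $3\ell$ seeds such that each set has sum 1 under one of them.

Let the rows of $W$ hold $k$ points $\xi_j$ and $3\ell$ seeds $s_i$. For each $\pi\in\{0,1\}^k$, impose
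$$\prod_{i=1}^{3\ell}\Big(1+\sum_{c\in C}s_i(c)\prod_{j=1}^k[c(\xi_j)=\pi_j]\Big)=0.$$
Any solution exhibits $k$ points on which every pattern is realized. Conversely, for such points suitable seeds exist.

Each $s_i(c)$ and each bracket is a Boolean function of at most $2\ell+2$ bits of one row. It is thus a linear combination of the monomials in those bits. The monomials, the inner products and the outer products each take at most $\lceil\log q\rceil$ layers. Each layer needs $O(\ell^2 2^{2\ell})$ gates. □

### 4.2 Graphs and Polynomials

**Lemma 7:** Let $P$ and $V$ be finite sets, $0<\theta\le1$, and $a\ge1$ an integer. Put $D=\lceil(a+\ln|P|)/\theta\rceil$. One can find sets $\Lambda(p)\subseteq V$, $p\in P$, each of size at most $D$, such that every $Z\subseteq V$ with $|Z|\ge\theta|V|$ is disjoint from fewer than $(|V|+2)/a$ of them. The time is polynomial in $|P|$, $a$ and $2^{|V|}$.

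**Proof:** Choose the sets one at a time, each time minimizing $\sum_Z2^{a\,\mu(Z)}$. Here the sum is over the sets $Z$ in the statement, and $\mu(Z)$ counts the chosen sets that miss $Z$. A sample of $D$ random elements misses $Z$ with probability at most $2^{-a}/|P|$. So each choice multiplies the sum by at most $1+1/|P|$, and the final sum is below $2^{|V|+2}$. □

From now on $E\ge4$ is a constant power of two. Implied constants may depend on $E$.

**Lemma 8:** Let $M\ge2$ be a power of two. In time $2^{O(M)}$ one can build a graph on $[M]$, with edges directed upward and in-degree at most $\Delta=O(\log^3M)$, in which every set $S$ contains a path with at least $|S|-M/(4E)$ vertices.

**Proof:** Put $\theta=1/(4E\log M)$. Consider a dyadic interval with halves of size $h$. Apply Lemma 7 with $P$ the right half, $V$ the left half and $a=3/\theta$, and draw an edge from each member of $\Lambda(p)$ to $p$. Then any two sets of at least $\theta h$ vertices, one in each half, are joined by an edge. The bound on the in-degree follows by summing over the $\log M$ scales.

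Build paths inside $S$ recursively. If the path in one half has fewer than $\theta h$ vertices, drop it. Otherwise, join one of the last $\lceil\theta h\rceil$ vertices of the left path to one of the first $\lceil\theta h\rceil$ vertices of the right path. Fewer than $2\theta h$ vertices are lost. The total loss is at most $\theta M\log M$. □

We also use two published results. The first is a special case of the bivariate testing theorem.

**Lemma 9:** (Polishchuk and Spielman [PS94]) Let $I$ and $I'$ be subsets of a field with $|I|=|I'|\ge8q$. Let $f_y$, $y\in I$, and $\gamma_z$, $z\in I'$, be univariate polynomials of degree less than $q$. Suppose $f_y(z)\ne\gamma_z(y)$ on less than $1/16$ of $I\times I'$. Then some polynomial $Q$, of degree less than $q$ in each variable, satisfies $Q(y,z)\ne f_y(z)$ on less than $1/8$ of $I\times I'$.

**Lemma 10:** (Kollár, Rónyai and Szabó [KRS96]) Let $\mathrm{Nm}$ be the norm map of an extension of finite fields of degree $g$. For distinct $a_1,\dots,a_g$ in the larger field and any $y_1,\dots,y_g$ in the smaller one, the equations $\mathrm{Nm}(\rho+a_i)=y_i$ have at most $g!$ common solutions $\rho$.

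### 4.3 Reducing Systems into Tests

Fix a system of order $q$. Let $M$ be the least power of two that is at least $q\log^5q$. Put
$$b=10E^2\log M,\qquad r=q+d(q+1),$$
and identify $F$ with $GF(2^b)$. Fix distinct $e_1,\dots,e_M\in F$, and index the rows and columns of $W$ by $H=\{e_1,\dots,e_q\}$.

Place the graph of Lemma 8 on the stages, and note that $\Delta r=o(M)$. By Lemma 7, fix sets $\Lambda(z)\subseteq[M]$, $z\in F$, of size $O(\log M)$, such that every set of at least $M/(32E)$ stages misses fewer than $M+2$ of them.

**Definition 4:** An *expression* is built from forms with coefficients in $F$. It has one of the types $0,\dots,r$:

1. Type $s<q$: a list of $2^{q-s}$ forms of level $d$.
2. Type $q+j(q+1)$, where $0\le j\le d$: one form of level $d-j$.
3. Type $q+j(q+1)+i$, where $0\le j<d$ and $1\le i\le q$: a sum of $2^{q-i}$ products of two forms of level $d-j-1$.

An expression $g$ of type $s<r$ has two *halves* $g^0,g^1$ of type $s+1$. A list, or a sum of at least two products, is cut in the middle. A single form is first written as a sum of $2^q$ products and then cut. The halves of a single product are its factors. For $s\ge q$ we thus have $g=g^0\circ_sg^1$, where $\circ_s$ is addition or multiplication according to $s$.

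**The expressions of a key.** Let $g_{t,0}$ be the list of all gates of layer $d$. If $u$ is the $i$-th in-neighbor of $t$, write $a^0_{ut}=e_{2i-1}$ and $a^1_{ut}=e_{2i}$. For $s\ge1$, interpolate coefficient by coefficient to obtain an expression $G_{t,s}(Z)$ of type $s$, with coefficients of degree less than $2\Delta$ in $Z$, such that
$$G_{t,s}(a^\delta_{ut})=g^{\delta}_{u,s-1}\qquad\text{for all edges }u\to t\text{ and }\delta\in\{0,1\}.$$
If $t$ has no in-neighbor, take $G_{t,s}=0$. Set $g_{t,s}=G_{t,s}(\rho_t)$.

Observe that $G_{t,s}$ depends only on $\rho_{<t}$. At a fixed $W$, each entry of its value is a polynomial in $Z$ of degree less than $4\Delta$. Finally, $g_{u,r}$ is a form of level 0, so we can write
$$g_{u,r}=c_u+\sum_{y,z\in H}A_u(y,z)W(y,z),$$
where each $A_u(y,Z)$ is a polynomial of degree less than $q$.

**Messages.** A message of stage $t$ consists of the following polynomials over $F$:

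- a *row* $f_t$, of degree less than $q$;
- $p_{t,s}$, of degree less than $4\Delta$, for each $q<s\le r$;
- for each edge $u\to t$, a polynomial $\psi_{ut}$ of degree less than $2q$ and a *column* $\gamma_{ut}$ of degree less than $q$.

A message has fewer than $M$ coefficients. Put $p_{t,s}=0$ for $s\le q$, and define
$$\mathrm{out}_{u,s}=p_{u,s}(\rho_u),$$
$$\mathrm{in}_{ut,s}=p_{t,s+1}(a^0_{ut})\circ_s p_{t,s+1}(a^1_{ut})\quad(q\le s<r),\qquad \mathrm{in}_{ut,r}=c_u+\sum_{z\in H}\psi_{ut}(z).$$
These are the values that stages $u$ and $t$, respectively, claim for $g_{u,s}$.

**Tests.** A key $\rho$ determines the following $O(M\Delta^2+M\Delta\log M)$ equations. Each side of each equation is computed from $\rho$ and a single message.

- **(T1)** For each edge $u\to t$: $\ \sum_{s=q}^r\mathrm{out}_{u,s}\,\rho_t^s=\sum_{s=q}^r\mathrm{in}_{ut,s}\,\rho_t^s$.
- **(T2)** For each path $u\to t\to t'$: $\ \psi_{ut}(\rho_t)=\sum_{y\in H}A_u(y,\rho_t)\,\gamma_{tt'}(y)$.
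- **(T3)** For each edge $t\to t'$ and each $i\in\Lambda(\rho_{t'})$: $\ f_i(\rho_t)=\gamma_{tt'}(e_i)$.

**Lemma 11:** If the system is positive, there are messages $\sigma(\rho_{<t})$ that pass all tests for every key $\rho$.

**Proof:** Let $W$ be a solution, and let $Q$ be its extension to a polynomial of degree less than $q$ in each variable. Let $p_{t,s}$ be the value of $G_{t,s}(Z)$ at $W$, and put
$$f_t=Q(e_t,\cdot),\qquad \psi_{ut}(Z)=\sum_{y\in H}A_u(y,Z)Q(y,Z),\qquad \gamma_{ut}=Q(\cdot,\rho_u).$$
These depend only on $\rho_{<t}$. All forms of level $d$ vanish at $W$, in agreement with $p_{t,q}=0$. So for $s\ge q$ both $\mathrm{out}_{u,s}$ and $\mathrm{in}_{ut,s}$ equal the value of $g_{u,s}$, which gives (T1). Tests (T2) and (T3) hold by substitution. □

**Lemma 12:** Suppose the system is negative. Let $S$ be a set of $M/E$ stages, with a message for each of them. There is a rule that assigns to each $t\in S$ a set $B_t$ of at most $M^3$ digits, with the following properties.

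1. $B_t$ depends only on $\rho_{<t}$, on $S\cap[t]$, and on the messages of $S\cap[t]$.
2. If the messages pass all tests among themselves, then $\rho_t\in B_t$ for some $t\in S$.

**Proof:** Let $S_1$ consist of the first $n_1=M/(2E)$ members of $S$, and put $B_t=\emptyset$ for $t\in S_1$. We first extract a matrix $W$ from the rows of $S_1$.

Say that a polynomial $\gamma$ of degree less than $q$ is *close at $z$* if $\gamma(e_i)\ne f_i(z)$ for fewer than $n_1/16$ of the stages $i\in S_1$. If fewer than $n_1$ digits have a close polynomial, call these digits *exceptional* and put $Q=0$.

Otherwise, call no digit exceptional, and obtain $Q$ by applying Lemma 9 to $n_1\ge8q$ digits that have close polynomials. A row $f_i\ne Q(e_i,\cdot)$ disagrees with $Q$ on more than $7/8$ of these digits. So fewer than $n_1/7$ rows differ from $Q$. A polynomial close at $z$ therefore agrees with $Q(\cdot,z)$ at more than $(1-\frac17-\frac1{16})n_1\ge q$ places.

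In both cases, *a polynomial that is close at a non-exceptional digit $z$ equals $Q(\cdot,z)$*. Let $W$ be the restriction of $Q$ to $H\times H$. All values below are taken at this $W$.

For $t\in S\setminus S_1$, let $u$ range over the in-neighbors of $t$ in $S$, and let $B_t$ consist of:

- **(a)** the roots of each nonzero polynomial $\sum_{s=q}^r(\mathrm{out}_{u,s}-\mathrm{in}_{ut,s})Z^s$;
- **(b)** for each $s\in[r]$, the roots of the first nonzero polynomial, if there is one, obtained by subtracting $p_{t,s}$ from an entry of the value of $G_{t,s}(Z)$;
- **(c)** the roots of each nonzero polynomial $\psi_{ut}(Z)-\sum_{y\in H}A_u(y,Z)Q(y,Z)$;
- **(d)** the exceptional digits;
- **(e)** for each $u$ such that $\gamma_{ut}$ is not close at $\rho_u$, the digits $z$ for which $\Lambda(z)$ misses $\{i\in S_1: \gamma_{ut}(e_i)\ne f_i(\rho_u)\}$.

Property 1 holds, and $|B_t|\le5\Delta r+2q\Delta+M+\Delta(M+2)\le M^3$.

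Assume that the tests pass and that $\rho_t\notin B_t$ for all $t\in S$. By Lemma 8, $S\setminus S_1$ contains a path $t_0\to\dots\to t_{r+2}$. We show by induction on $s\le r$ that some entry of the value of $g_{t_s,s}$ differs from $\mathrm{out}_{t_s,s}$. For $s=0$ this says that $W$ is not a solution.

For the step, write $u=t_s$ and $t=t_{s+1}$. If $s<q$, one half of $g_{u,s}$ has a nonzero entry. Hence so does the value of $G_{t,s+1}(Z)$, whereas $p_{t,s+1}=0$. If $s\ge q$, then (T1) and (a) give $\mathrm{in}_{ut,s}=\mathrm{out}_{u,s}$, which is not the value of $g_{u,s}$. So $p_{t,s+1}$ differs from the value of $G_{t,s+1}(Z)$. In both cases (b) completes the step.

Now write $u=t_r$, $t=t_{r+1}$ and $t'=t_{r+2}$. By (T1) and (a), $\mathrm{in}_{ut,r}$ is not the value of $g_{u,r}$. So the polynomial in (c) is nonzero, and it does not vanish at $\rho_t$. By (T2), $\gamma_{tt'}\ne Q(\cdot,\rho_t)$. By (d), $\gamma_{tt'}$ is not close at $\rho_t$. By (e), applied at $t'$, a test (T3) fails. This is a contradiction. □

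### 4.4 Reducing Tests into the K-Dimension

One danger remains. By presenting many different messages for one stage, an adversary might force mistakes without committing to any message. We prevent this by adding tags.

Identify the keys with $GF(2^m)$, and encode each pair of a stage and a message injectively as $\langle t,x\rangle\in GF(2^m)$. Let $\mathrm{Nm}$ be the norm onto $GF(2^{b/E})$. This extension has degree $EM$.

A *record* consists of a key $\rho$, an element of $F$ for each test of $\rho$, and a *tag* in $GF(2^{b/E})$ for each stage. A message $x$ *fits* at stage $t$ if every test side computed from it takes the recorded value, and $\mathrm{Nm}(\rho+\langle t,x\rangle)$ equals the tag of $t$.

Let $G$ be the resulting staged class. Points and records have length $q(\log q)^{O(1)}$, and $G$ can be built in time $2^{q(\log q)^{O(1)}}$.

**Lemma 13:**

1. The vectors with a given key can be learned with at most $M$ mistakes.
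2. $K(G)\le(1+2/E)m$.
3. If the system is positive, then $K(G)\ge m$.
4. If the system is negative, then $K(G)\le3m/E$.

**Proof:** The key and one fitting message of a stage determine all fitting messages of that stage. So it suffices to predict 0 in each stage until its first hit. This proves part 1. Part 3 follows from Lemmas 3 and 11.

For parts 2 and 4 we count the leaves of a $D$-decision tree, where $D=\min(K(G),2m)$. Suppose one predictor makes at most $\mu$ mistakes on the path to each leaf, given an $L$-bit advice string that may depend on the leaf. A leaf is determined by its advice and the positions of the mistakes. Hence
$$D\le L+\mu\log(2m+1). \tag{2}$$

Our predictor keeps the set $\Pi$ of pairs $(t,x)$ seen in hits. It also keeps the digits of $\rho$ up to and including the largest stage in $\Pi$. If the pair of the presented point is in $\Pi$, it can compute the correct value. Otherwise it predicts 0, so each mistake enlarges $\Pi$. When a hit occurs in a new largest stage $t$, the hit reveals $\rho_{<t}$ and the advice supplies $\rho_t$.

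If $|\Pi|$ reaches $EM$, the advice supplies all tags, using $m/E$ bits. By Lemma 10, at most $(EM)!$ keys remain possible, and the advice names the correct one. The predictor then continues as in part 1. Thus $\mu=(E+1)M$.

Naming the key takes at most $2EM\log M$ bits, and $\mu\log(2m+1)\le4EM\log M$. Recall that $m/E=10EM\log M$. If the digits are supplied explicitly, they take at most $m$ bits. Then (2) gives $D\le m+2m/E<2m$, proving part 2.

For a negative system we supply the digits more cheaply. The predictor keeps a set $S$ of stages with messages, initially empty. At a hit $(v,i,x)$ in a new largest stage $t$, it computes the set $B_t$ of Lemma 12 as if $t$ were added to $S$ with message $x$. One advice bit tells whether $\rho_t\in B_t$. If so, $3\log M$ bits identify $\rho_t$. If not, $b$ bits give $\rho_t$, and $t$ is added to $S$.

All messages of $S$ fit one record, so they pass the tests among themselves. By Lemma 12, $|S|$ never reaches $M/E$. The digits therefore take at most $m/E+4M\log M$ bits, and (2) gives $D\le3m/E$. □

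Lemmas 2, 6 and 13 yield:

**Theorem 3:** Let $\alpha<2$. With an $\alpha$-optimal learner as a subroutine, one can deterministically decide the VC-Dimension Problem in time $n^{(\log\log n)^{O(1)}}$, and the satisfiability of CNF formulas of length $N$ in time $2^{\sqrt N(\log N)^{O(1)}}$.

**Proof:** Start from the system of Lemma 6. The two children of a system add the equation $w=0$ or $w=1$ for the next variable $w$. The leaves are decided by evaluation. Apply Lemma 2 with $h=m$ and $U=(1+3/E)m$, choosing $E$ so that $\alpha(1+4/E)<2$. □

The Satisfiability Hypothesis [SH90] says that, for every $\varepsilon>0$, CNF formulas of length $N$ cannot be decided in time $O(2^{N^{1-\varepsilon}})$.

**Theorem 4:** Assume the Satisfiability Hypothesis, and let $\alpha<2$ and $0<\eta<1$. No $\alpha$-optimal learner makes its predictions in time $n^{(\log n)^{1-\eta}}$, times a polynomial in the number of examples.

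**Proof:** Substituting such a learner in Theorem 3 decides satisfiability in time $2^{N^{1-\eta/2}(\log N)^{O(1)}}$. □

Since $K$ can be computed in time $n^{O(\log n)}$ [MR17], this bound is nearly tight.

## 5 The Factor 2 and Beyond

### 5.1 Deterministic Reductions Stop at 2

**Theorem 5:** Suppose a deterministic algorithm decides a language in time $T(n)\ge n$ whenever its subroutine is a 2-optimal learner. Then the language and its complement are both in nondeterministic time $T(n)^{O(1)}$.

**Proof:** At polynomial cost, assume that before each call the algorithm makes the calls for all earlier rounds of the same learning process. A certificate consists of answers to all calls of a run, with equal answers to equal calls, and a decision tree of each class that occurs in a call.

For a call with class $C$, examples $\sigma$, point $x$ and answer $\delta$, count the mistakes that the listed answers make along $\sigma$. Add one if $\sigma$ followed by $(x,1-\delta)$ is consistent with $C$. The verifier checks the trees, and checks that each count is at most the depth of the tree of $C$. It then returns the output of the run.

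The answers of SOA, together with deepest trees, pass these checks. So a certificate exists.

Conversely, take any certificate that passes. Define a learner that gives the listed answers until it meets an unlisted call, and from then on runs SOA. It makes at most $K(C)$ mistakes in each of these two periods, so it is 2-optimal. It agrees with every listed answer, because the earlier rounds of a listed call are listed too. Hence the certified run is a run with a 2-optimal subroutine, and its output is correct. □

Extending Theorem 3 to $\alpha=2$ would thus give every unsatisfiable CNF formula of length $N$ a refutation checkable in time $2^{\sqrt N(\log N)^{O(1)}}$. Theorem 5 limits reductions only. It does not provide an efficient 2-optimal learner.

### 5.2 Non-Uniform Reductions Do Not

Advice lets a reduction force mistakes on instances that have been solved in advance. We combine this with a standard hybrid argument and the minimax theorem, used as in [Imp95].

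**Theorem 6:** If a polynomial-time $\alpha$-optimal learner exists for some constant $\alpha\ge1$, then the VC-Dimension Problem has circuits of size $n^{(\log\log n)^{O(1)}}$.

**Proof:** Put $L=\lceil20\alpha\rceil$. Consider instances of size $n$, and assume that both positive and negative ones exist. By Lemma 6, the conjunction of up to $L$ instances is expressed by a system of one fixed order $O(\log n)$. Apply Lemma 13 to these systems with $E\ge3L$. Their classes have dimension at most $2m$. The dimension is at most $m/L$ if the conjunction is negative, or if the key is fixed.

Take an array of instances $\phi_{i,j}$, where $i\in[L]$ and $j\in\{0,1\}^m$. For each sequence $(j_1,\dots,j_i)$, take a separate copy of the class of $\phi_{1,j_1}\wedge\dots\wedge\phi_{i,j_i}$. Add $m$ further points.

Define a class $J$ whose vectors are specified by $j_1$ and records $\omega_1,\dots,\omega_L$. Here $\omega_i$ is a record of the copy $(j_1,\dots,j_i)$, and $j_{i+1}$ is the key of $\omega_i$. The vector spells $j_1$ on the additional points, follows $\omega_i$ on the corresponding copy, and is zero elsewhere.

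Suppose each row $i$ of the array has exactly one positive entry, in position $y_i$. We claim that $K(J)<20m$. Divide the vectors into $L+1$ parts, according to the largest $i$ such that $j_a=y_a$ for all $a\le i$. Within one part, learn each level separately:

- The additional points cost at most $m$ mistakes.
- A level below $i$ has a known copy and key, and costs at most $m/L$.
- Level $i$ has a known copy, and costs at most $2m$.
- A level above $i$ has a negative conjunction. It costs one mistake to identify the copy, and at most $m/L$ more.

The total is at most $5m$. A $20m$-decision tree would therefore have at most $(L+1)\sum_{a\le5m}\binom{20m}{a}<2^{20m}$ leaves. This proves the claim.

Now play against the given learner on $J$. Contradict it on the additional points, which determines $j_1$. As long as $j_a=y_a$, contradict it along the tree given by Lemmas 3 and 11 for the current copy, which determines $j_{a+1}$. We cannot have $j_a=y_a$ for all $a\le L$, since that would force $(L+1)m>\alpha K(J)$ mistakes.

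Fix any distributions $\mathcal D_+$ and $\mathcal D_-$ on positive and negative instances. In experiment $i$, choose $y_1,\dots,y_L$ uniformly. Draw $\phi_{a,y_a}$ from $\mathcal D_+$ for $a\le i$, and draw all other entries from $\mathcal D_-$, independently. Let $p_i$ be the probability, in experiment $i$, of the event $\mathcal E_i$ that $j_a=y_a$ for all $a\le i$. Deciding $\mathcal E_i$ requires trees only for the levels below $i$.

We have $p_0=1$ and $p_L=0$. So for some $i$,
$$2^{-m}p_{i-1}-p_i\ge\varepsilon,\qquad\text{where }\varepsilon=2^{-Lm}/L.$$
In experiment $i-1$, the position $y_i$ is independent of the array and of the play that determines $j_1,\dots,j_i$. There $\mathcal E_i$ has probability $2^{-m}p_{i-1}$.

The two experiments differ only in the entry $\phi_{i,y_i}$. By averaging, fix all other choices, and hard-wire the trees for the levels below $i$. We obtain a circuit of size $n^{(\log\log n)^{O(1)}}$ whose acceptance probability under $\mathcal D_-$ exceeds that under $\mathcal D_+$ by at least $\varepsilon$.

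This holds for all $\mathcal D_+$ and $\mathcal D_-$. By the minimax theorem, some distribution on such circuits accepts every negative instance with probability at least $\varepsilon$ higher than every positive one. By Hoeffding's inequality and a union bound over the instances, a threshold of $O(n/\varepsilon^2)$ sampled circuits is correct on all of them. Since $1/\varepsilon=n^{(\log\log n)^{O(1)}}$, the theorem follows. □
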